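# Separating Graph Trees with a Perfect Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees can be run on graphs by propagating a vertex feature along walks and comparing an aggregate of the result to a threshold. Bechler-Speicher, Globerson and Gilad-Bachrach proved that such trees become strictly more expressive when a split may attend to a subset of the vertices. We give a simpler proof. The adjacency matrix of a perfect matching is a permutation matrix, so without attention a tree cannot see which vertices are matched. With attention, it can read off an entry of that matrix. The proof uses one binary feature and has no case analysis. It also gives a stronger conclusion, since the separation survives engineered features that defeat the original example.

## 1 Introduction

Decision trees and their ensembles are standard tools for prediction from tabular data [1, 2]. Graph data is harder for them, because the label of a graph may depend on its vertex features, on its topology, and on where in the topology each feature is placed.

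Graph Trees with Attention (GTA) [3] were designed to capture this last kind of dependence. The main theoretical result about them is that attention strictly increases expressive power [3, Lemma 3.2, called Theorem 3.2 in the running text]. Its proof shows more than the statement records. The two graphs it separates have the same vertex features and isomorphic topologies, so neither the features alone nor any graph invariant can tell them apart. We prove the result in this full form.

The proof in [3] places four vertices at $\{\pm1\}^2$, uses the coordinates as features, and draws one diagonal or the other. It determines the propagated vectors for each graph, feature and walk length, and observes that they agree up to order. We instead choose graphs on which propagation can do nothing except reorder, so there is nothing to compute.

This note makes three contributions: (1) We reduce the inseparability half of the theorem to one identity, and the separability half to one matrix entry. (2) We extend the theorem to a broad class of engineered vertex features. (3) We show that the example is as small as possible among undirected examples of its kind.

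## 2 Related Work

**Trees with attention.** Attention-sets were introduced for set data by Hirsch and Gilad-Bachrach [4] and carried over to graphs in [3]. The later version of that work, TREE-G [5], also bases its separation on a pair with four vertices and two features. The outline of our proof comes from [3]: keep the features fixed, move the edges, use the symmetry of the aggregation, and spend the root on creating an attention-set. What we add is the choice of adjacency matrices that are themselves permutations.

**Limits of linear propagation.** Chen, Chen and Bruna [6] show that networks applied to linearly propagated features cannot in general count walks with prescribed vertex attributes. Our separating tree counts such walks of length one. Barceló et al. [7] describe message passing without activation functions in terms of walk counts and walk-summed features. Rubio-Madrigal and Burkholz [8] study what information fixed neighborhood aggregations retain. These works concern other models, and our proofs use none of their results.

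## 3 Graph Trees on Perfect Matchings

Sections 3.1 and 3.2 recall the graph-level model of [3]. Section 3.3 states the results, and Section 3.4 compares the proof with other arguments.

### 3.1 Preliminaries

A graph on $V=\{1,\dots,n\}$ consists of a $0/1$ adjacency matrix $A$, called its *topology*, and a real feature matrix $F$. Row $F_i$ holds the features of vertex $i$, and column $f_k$ holds the values of feature $k$. All graphs below are undirected and have no loops. A *graph invariant* is a real function of $A$ that is unchanged by relabeling the vertices.

As in [3], graphs have *vertices* and decision trees have *nodes*. A tree *separates* two graphs if they reach different leaves. If no tree in a class separates two graphs, then every ensemble of such trees gives them the same prediction.

### 3.2 Split Criteria and Attention

Without attention, a split-node tests

$$\mathrm{AGG}(A^d f_k)\le\theta, \tag{1}$$

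where $d\ge0$ and $\mathrm{AGG}$ does not depend on the order of the entries of its argument. The aggregations used in [3] are sum, mean, min and max.

With attention, a split-node uses an *attention-set* $S\subseteq V$ and tests

$$\mathrm{AGG}(w)\le\theta,\qquad w=(A^d\odot M_S)f_k,\qquad M_S=\mathbf 1_S\mathbf 1_S^{T}, \tag{2}$$

where $\odot$ is the entrywise product. The node then generates the sets $\{i\in S: w_i>\theta\}$ and $\{i\in S:w_i\le\theta\}$, with $\theta/|S|$ in place of $\theta$ if the aggregation is sum. Each node may use $V$ or a set generated by one of its ancestors.

Taking $S=V$ turns (2) into (1), so attention never reduces expressive power. The model also allows the identity matrix $I$ as a mask, but our construction does not need it.

### 3.3 Properties of the Construction

The first result is the theorem of [3], together with the additional properties established in its proof.

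**Theorem 3.1.** *There are two graphs on four vertices, with the same feature matrix and isomorphic topologies, such that:*

*(a) no tree without attention separates them, even if it may also split on graph invariants;*

*(b) a tree with attention and two split-nodes separates them.*

Next we consider feature engineering. Call a vertex feature *engineered* if its value at $i$ has the form $h(F_i,\tau(A,i))$, where $h$ is any real function and $\tau(A,i)$ depends only on the isomorphism type of the topology rooted at $i$. Examples are products of features, degrees, centralities, counts of cycles through $i$, and any function of these.

**Lemma 3.2.** *The pair constructed for Theorem 3.1 still satisfies (a) after any engineered features are added.*

**Lemma 3.3.** *Suppose two graphs have the same feature matrix and isomorphic topologies, and can be separated with attention but not without it. Then they have at least four vertices and a non-constant feature, and every separating tree that avoids the mask $I$ has at least two split-nodes.*

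For Theorem 3.1 we mark two of four vertices and take two perfect matchings, only one of which joins the marked vertices (Figure 1). Propagation permutes the feature values, and aggregation forgets the permutation. Attention to the marked vertices reveals whether they are joined. Lemma 3.2 holds because all vertices of a perfect matching are topologically alike, and Lemma 3.3 follows from a degree count. The proofs are in Appendix A.

```
        G1                 G2

    1 ●─────● 2        1 ●     ● 2
                         │     │
    3 ○─────○ 4        3 ○     ○ 4
```

*Figure 1: The two graphs. The feature is 1 on filled vertices and 0 on the others.*

The mask $M_S$ is the target-source mask of TREE-G, so the same proof gives the corresponding separation for the model of [5].

### 3.4 Comparison with Other Arguments

Table 1 lists the differences from the original proof. For its last row, let $g$ be the product of the two coordinates in the example of [3]. Then $\mathrm{sum}(Ag)$ is $2$ when the edge joins $(1,1)$ to $(-1,-1)$, and $-2$ for the other diagonal. One engineered feature therefore replaces attention on that pair.

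*Table 1: The two proofs of the separation.*

| | Proof in [3] | This proof |
|---|---|---|
| Features | two coordinates | one bit |
| Without attention | finds $A^df_k$ for two graphs and two features, treating $d=0$ separately | one identity for all $d$ and all features |
| With attention | follows masked walks of length two for a second feature | reads the entry $A_{12}$ |
| Survives graph invariants | yes | yes |
| Survives engineered features | no | yes |

Two familiar examples, for which we claim no novelty, give weaker forms of the theorem.

The first belongs to the set setting of [4]. The edgeless graphs with feature rows $\{(1,1),(0,0)\}$ and $\{(1,0),(0,1)\}$ agree in each column up to order, and attending to the support of the first feature separates them. However, their feature vectors differ, so the example says nothing about the interaction of features with edges.

The second is a hexagon versus two triangles, with the constant feature (see, e.g., [6]). Here $A^d\mathbf 1=2^d\mathbf 1$ in both graphs, while $\mathrm{sum}((A^3\odot I)\mathbf 1)$ is $0$ in one and $12$ in the other. Counting triangles in regular graphs is also how [3, Lemma 3.3] separates GTA from message-passing networks. However, this example uses no attention-set, and a graph invariant already separates the pair.

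## 4 Conclusion

The advantage of attention in graph trees follows from one observation: on a perfect matching, propagation is a permutation. This gives a case-free proof of the theorem of [3], with a minimal example that withstands engineered vertex features. Like the original, the result concerns what trees can represent and makes no claim about what greedy training finds. Lemma 3.2 also does not cover features that combine the value at a vertex with the values at its neighbors. For instance, the feature $f_i\,(Af)_i$ separates our pair, and it is exactly what the attention step computes.

## References

[1] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[2] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29:1189–1232, 2001.

[3] M. Bechler-Speicher, A. Globerson, and R. Gilad-Bachrach. Graph trees with attention. arXiv:2207.02760, 2022 version.

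[4] R. Hirsch and R. Gilad-Bachrach. Trees with attention for set prediction tasks. In *ICML*, PMLR 139:4250–4261, 2021.

[5] M. Bechler-Speicher, A. Globerson, and R. Gilad-Bachrach. TREE-G: Decision trees contesting graph neural networks. In *AAAI*, 2024.

[6] L. Chen, Z. Chen, and J. Bruna. On graph neural networks versus graph-augmented MLPs. arXiv:2010.15116, 2020.

[7] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, and J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332, 2025.

[8] C. Rubio-Madrigal and R. Burkholz. Fixed aggregation features can rival GNNs. arXiv:2601.19449, 2026.

## A Appendix

Section A.1 is the entire proof of the theorem. Sections A.2 and A.3 prove the two additional results.

### A.1 Proof of Theorem 3.1

Give the vertices $1,2,3,4$ the feature $f=(1,1,0,0)^T$. Let $G_1$ have the edges $\{1,2\},\{3,4\}$, and let $G_2$ have the edges $\{1,3\},\{2,4\}$. Both topologies consist of two disjoint edges, so they are isomorphic and agree on all graph invariants.

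**(a)** In both graphs $A$ is a permutation matrix, so for every vector $g$ and every $d$,

$$\mathrm{AGG}(A^dg)=\mathrm{AGG}(g). \tag{3}$$

The graphs have the same features, so they answer every test (1) alike and reach the same leaf.

**(b)** Let the root test $\max(f)\le0$. It sends both graphs to the same child and generates $S=\{1,2\}$. Let that child test $\mathrm{sum}((A\odot M_S)f)\le0$. The sum equals $2A_{12}$, which is $2$ in $G_1$ and $0$ in $G_2$. ∎

### A.2 Proof of Lemma 3.2

Any vertex of either matching can be mapped to any vertex of either matching by an isomorphism of topologies. Hence $\tau(A,i)$ takes a single value $\tau_0$ over both graphs and all $i$. An engineered feature is therefore the same vector $(h(F_i,\tau_0))_{i\in V}$ in $G_1$ and $G_2$, and (3) applies to it. This includes the constant feature used in [3]. ∎

### A.3 Proof of Lemma 3.3

Call the graphs $H_1$ and $H_2$. By induction along the path from the root, relabeling the vertices of a graph only relabels each attention-set and each vector $w$ in (2), so it changes no test. Since $H_1$ and $H_2$ can be separated, no isomorphism between their topologies preserves the features. In particular, some feature is non-constant.

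A root that avoids the mask $I$ must use $S=V$. Its test then has the form (1) and does not separate the graphs, so a second split-node is needed.

Finally, suppose $n\le3$. The topology is neither empty nor complete, since otherwise $H_1=H_2$. Thus $n=3$, and the degrees are $1,1,1+\varepsilon$, with the same $\varepsilon\in\{-1,1\}$ in both graphs. Let $v_t$ be the vertex of degree $1+\varepsilon$ in $H_t$. Given $\varepsilon$, this vertex determines the edges of $H_t$. For every $k$, in $H_t$ we have

$$\mathrm{sum}(Af_k)=\sum_{i}\deg(i)\,(f_k)_i=\mathrm{sum}(f_k)+\varepsilon\,(f_k)_{v_t}.$$

No test (1) separates the graphs, so $F_{v_1}=F_{v_2}$. Exchanging $v_1$ and $v_2$, or doing nothing if they coincide, is then an isomorphism that preserves the features. This is a contradiction, so $n\ge4$. ∎
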